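# Oracle Inequalities for Kernel Two-sample Tests: a Short Proof by Removing One Sign at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Given two independent Poisson processes, we consider the aggregated wild bootstrap test of equality of their intensities due to Fromont, Laurent, Lerasle and Reynaud-Bouret. We give a short and self-contained proof that this test has level $\alpha$ and satisfies their oracle type inequalities. We first bound the critical values by an induction that uses only $\cosh x\le e^{x^2/2}$ and the triangle inequality. We then bound the probability of second kind error by taking the $\mathbb L^2$ norm of one pointwise inequality. The unspecified constant of the original theorem can be taken equal to $2\sqrt2$.

**Keywords:** Two-sample problem, Poisson process, wild bootstrap, aggregation, Rademacher chaos.

## 1. Introduction

We consider the problem of deciding whether two independent Poisson processes have the same intensity. Fromont et al. (2012), hereafter FLLR, compare kernel $U$-statistics with their wild bootstrap quantiles, and aggregate the resulting tests over a collection of kernels. Their main result, Theorem 5, states that the aggregated test has level $\alpha$ and that its power is guaranteed under the best of the single-kernel conditions, up to a weight. Fromont et al. (2013) develop the minimax consequences, and Schrab et al. (2023) study related tests for i.i.d. samples.

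The difficulty is to show that the critical values grow only logarithmically in $1/\alpha$. A second moment bound, as in the two moments method of Kim et al. (2022), gives a power of $1/\alpha$, which is too costly for aggregation. One needs an exponential inequality for a Rademacher chaos of order two. FLLR and Fromont et al. (2013) take it from de la Peña and Giné (1999, Corollary 3.2.6), where it rests on the hypercontractivity of Bonami (1970). It also follows from the Hanson–Wright inequality, which Rudelson and Vershynin (2013) prove by decoupling and Gaussian comparison. The simplest derivation we know is that of Ziemann (2025). He replaces the variables one by one with Gaussians, diagonalizes the matrix, uses rotation invariance, and estimates a product of chi-square Laplace transforms. Skórski (2026) obtains sharp constants, also through Gaussian comparison.

Our first contribution is a direct proof of the required inequality. Averaging over the last sign bounds the Laplace transform of a chaos by that of another chaos with one sign fewer, times an explicit factor. The Euclidean norm of the coefficients drops by enough to pay for this factor, and induction concludes. The averaging is also Ziemann's first step, but none of the later steps is needed: there are no Gaussian variables, eigenvalues or higher moments. The inequality obtained is weaker than Hanson–Wright and is not new, but we have not met this proof elsewhere.

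Our second contribution is to shorten the statistical argument. FLLR bound a quantile of the random critical value, bound the deviations of the statistic separately, and share $\beta$ between the two. One triangle inequality in $\mathbb L^2$ replaces these steps. Working with the marked points in the textbook construction of a Poisson process also removes the Laplace functionals and the conditional law of the marks under the alternative. We keep from FLLR the expansion of the variance, the expansion of the squared bias, and the comparison with a Bonferroni test, a device found in Baraud et al. (2003).

Section 2 presents the model and Section 3 the single tests. Their errors are studied in Section 4, and the aggregated tests in Section 5. Proposition 3 and Theorems 4 and 5 are numbered like the results of FLLR that they imply. The appendices contain the proofs. The only fact about Poisson processes that we take for granted is the construction recalled in Section 2.

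## 2. The two-sample problem for Poisson processes

Let $\nu$ be a non-atomic $\sigma$-finite measure on a measurable space $\mathcal Z$, and let $n>0$. Norms $\|\cdot\|_p$ and the scalar product refer to $\nu$, and $\|\cdot\|_\infty$ is the supremum norm. We observe two independent Poisson processes with intensities $s_1,s_2\in\mathbb L^1\cap\mathbb L^\infty$ with respect to $n\nu$, and we test $(H_0)$ "$s_1=s_2$". We set
$$f=s_1-s_2,\qquad s=s_1+s_2 .$$
Points of the first process receive the mark $+1$, and points of the second the mark $-1$.

A Poisson process with a finite intensity measure consists of a Poisson number of points, with mean the total mass, drawn independently from the normalized measure (Last and Penrose, 2017, Chapter 3). Let $\rho$ be the measure on $\mathcal Z\times\{-1,1\}$ equal to $ns_1\,d\nu$ on $\mathcal Z\times\{1\}$ and to $ns_2\,d\nu$ on $\mathcal Z\times\{-1\}$. Its mass is $\lambda=\lambda_1+\lambda_2$, where $\lambda_j=n\|s_j\|_1$. The marked observations can then be generated as
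$$X_i=(Z_i,\varepsilon_i^0),\quad 1\le i\le N,\qquad\text{with $N\sim\mathrm{Poisson}(\lambda)$ and, given $N$, the $X_i$ i.i.d. with law $\rho/\lambda$.}\tag{1}$$
Indeed, (1) produces $j$ positive and $k$ negative marks with probability
$$\frac{e^{-\lambda}}{(j+k)!}\binom{j+k}{j}\lambda_1^j\lambda_2^k=\frac{e^{-\lambda_1}\lambda_1^j}{j!}\cdot\frac{e^{-\lambda_2}\lambda_2^k}{k!},$$
and given the marks, the points are independent with densities proportional to $s_1$ or $s_2$. If $\lambda=0$, there are no points.

We write $Z=(Z_1,\dots,Z_N)$ for the pooled sample. None of the tests below depends on the order of the observations.

## 3. Single tests

Let $K$ be a symmetric measurable kernel such that
$$C_K=\int_{\mathcal Z^2}K^2(z,z')s(z)s(z')\,d\nu_zd\nu_{z'}<\infty.\tag{2}$$
Put $K\diamond f(z)=\int K(z,z')f(z')\,d\nu_{z'}$, with the value $0$ where the integral does not converge absolutely. Let $(\varepsilon_i)$ be independent uniform signs, independent of the data. With sums over ordered pairs of indices in $\{1,\dots,N\}$, define
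$$T_K=\sum_{i\ne j}K(Z_i,Z_j)\varepsilon_i^0\varepsilon_j^0,\qquad T_K^\varepsilon=\sum_{i\ne j}K(Z_i,Z_j)\varepsilon_i\varepsilon_j,\qquad \sigma_K=\Big(\sum_{i\ne j}K^2(Z_i,Z_j)\Big)^{1/2}.$$

**Proposition 1** *We have $\mathbb E[T_K]=n^2\langle K\diamond f,f\rangle$, $\ \mathbb E[\sigma_K^2]=n^2C_K$, and*
$$\operatorname{Var}(T_K)=4n^3\int(K\diamond f)^2s\,d\nu+2n^2C_K .$$

Let $p_K(t)=\mathbb P(T_K^\varepsilon\ge t\mid Z)$. For $u>0$, the conditional $(1-u)$ quantile is
$$q_{K,1-u}=\sup\{t:\ p_K(t)\ge u\},$$
with $\sup\emptyset=-\infty$. Other conventions are discussed after Theorem 5. Since $p_K$ is non-increasing and left-continuous,
$$t>q_{K,1-u}\iff p_K(t)<u.\tag{3}$$
The single test is $\Phi_{K,\alpha}=\mathbf 1\{T_K>q_{K,1-\alpha}\}$.

For the two kinds of kernels in the main theorem of FLLR, $C_K$ has an explicit upper bound $V_K$.

*Example 1.* Let $K(z,z')=\sum_{l=1}^D\varphi_l(z)\varphi_l(z')$, where $(\varphi_l)$ is an orthonormal basis of a subspace $S$ of $\mathbb L^2$. Then $K\diamond f$ is the orthogonal projection $\Pi_Sf$. Since $\iint K^2\,d\nu\,d\nu=D$,
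$$C_K\le V_K:=\|s\|_\infty^2D.$$

*Example 2.* Let $\nu$ be the Lebesgue measure on $\mathbb R^d$, let $k\in\mathbb L^2$ be even, and let $h_1,\dots,h_d>0$. Put $k_h(z)=k(z_1/h_1,\dots,z_d/h_d)/\prod_i h_i$ and $K(z,z')=k_h(z-z')$. Then $K\diamond f=k_h*f$. Bounding $s(z')$ by $\|s\|_\infty$ in (2) gives
$$C_K\le V_K:=\frac{\|s\|_\infty\|s\|_1\|k\|_2^2}{\prod_i h_i}.$$

## 4. Errors of the single tests

From now on, $\alpha,\beta\in(0,1)$.

### 4.1. First kind error

Given $Z$, the variable $T_K^\varepsilon$ takes finitely many values. If some of them exceed $q_{K,1-u}$, apply (3) to the smallest of these. In all cases we obtain
$$\mathbb P(T_K^\varepsilon>q_{K,1-u}\mid Z)\le u.\tag{4}$$
Under $(H_0)$, the law $\rho/\lambda$ in (1) is the product of a law on $\mathcal Z$ and the uniform law on $\{-1,1\}$. Hence
$$\text{under $(H_0)$ and given $Z$, the vectors $(\varepsilon^0_i)_{i\le N}$ and $(\varepsilon_i)_{i\le N}$ have the same law.}\tag{5}$$
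By (4) and (5), $\Phi_{K,\alpha}$ has level $\alpha$.

### 4.2. Second kind error

For a real symmetric array $a=(a_{ij})_{1\le i\ne j\le N}$ with no diagonal, write
$$Q_a=\sum_{i\ne j}a_{ij}\varepsilon_i\varepsilon_j,\qquad |a|=\Big(\sum_{i\ne j}a_{ij}^2\Big)^{1/2}.$$
The exponential inequality is stated in the form that passes through the induction.

**Lemma 2** *If $|a|\le1/4$, then $\mathbb E[e^{Q_a}]\le e^{|a|}$.*

It leads to an explicit bound on the second kind error.

**Proposition 3** *Let $L_\alpha=1+4\ln(1/\alpha)$. Then $q_{K,1-\alpha}\le L_\alpha\sigma_K$. If $\mathbb E[T_K]>0$, then*
$$\mathbb E[T_K]\,\sqrt{\mathbb P(\Phi_{K,\alpha}=0)}\ \le\ \sqrt{\operatorname{Var}(T_K)}+L_\alpha n\sqrt{C_K}.\tag{6}$$

Inserting the moments of Proposition 1 gives a bias-variance condition.

**Theorem 4** *Let $K$ be a symmetric kernel satisfying (2), and assume that $\|s\|_\infty>0$. If*
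$$\|f\|_2^2\ \ge\ \|f-K\diamond f\|_2^2+\frac{8\ln(2/\alpha)}{n\sqrt\beta}\sqrt{C_K}+\frac{4\|s\|_\infty}{n\beta},\tag{7}$$
*then $\mathbb P(\Phi_{K,\alpha}=0)\le\beta$.*

**Comments.**

1. Theorem 4 of FLLR has $4+2\sqrt2\kappa\ln(2/\alpha)$ in place of $8\ln(2/\alpha)$, for an unspecified absolute constant $\kappa$, and $8\|s\|_\infty$ in place of $4\|s\|_\infty$. Its first two cases therefore follow from Examples 1 and 2, with $\kappa=2\sqrt2$.

2. Its third case takes an infimum over the kernels $K/r$, $r>0$, which all define the same test. To recover it, choose $r$ attaining that infimum to within $4\|s\|_\infty/(n\beta)$, and apply (7) to $K/r$.

3. Proposition 3 of FLLR follows from (6) with the same $\kappa$. The factor $n^2$ in their definition of $A_K$ should be read as $n^3$, as in their Appendix E.

4. The assumption $\|s\|_\infty>0$ only excludes $s_1=s_2=0$, and it is implicit in FLLR. In that case their conditions read $0\ge0$ although $(H_0)$ holds.

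## 5. Aggregated tests

### 5.1. Aggregating the single tests

Let $\{K_m,\ m\in\mathcal M\}$ be a finite collection of symmetric kernels satisfying (2), with positive weights $w_m$ such that $\sum_me^{-w_m}\le1$. Following FLLR, define
$$G(u)=\mathbb P\big(\exists m:\ T^\varepsilon_{K_m}>q_{K_m,1-ue^{-w_m}}\ \big|\ Z\big),\qquad u_\alpha=\sup\{u>0:\ G(u)\le\alpha\},$$
and
$$\Phi_\alpha=\mathbf 1\big\{\exists m:\ T_{K_m}>q_{K_m,1-u_\alpha e^{-w_m}}\big\}.$$

### 5.2. Oracle type inequalities

**Theorem 5** *The test $\Phi_\alpha$ has level $\alpha$. If $\|s\|_\infty>0$, then $\mathbb P(\Phi_\alpha=0)\le\beta$ whenever*
$$\|f\|_2^2\ge\min_{m\in\mathcal M}\Big\{\|f-K_m\diamond f\|_2^2+\frac{8(\ln(2/\alpha)+w_m)}{n\sqrt\beta}\sqrt{C_{K_m}}\Big\}+\frac{4\|s\|_\infty}{n\beta}.\tag{8}$$
*In particular, let the $K_m$ be projection kernels as in Example 1 (Case 1) or approximation kernels as in Example 2 (Case 2), and let $\kappa=2\sqrt2$. The same conclusion holds whenever*
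$$\|f\|_2^2\ge\min_{m\in\mathcal M}\Big\{\|f-K_m\diamond f\|_2^2+\frac{4+2\sqrt2\kappa(\ln(2/\alpha)+w_m)}{n\sqrt\beta}\sqrt{V_{K_m}}\Big\}+\frac{8\|s\|_\infty}{n\beta}.\tag{9}$$

**Comments.**

1. Condition (9) is exactly condition (10) of FLLR in Case 1, and their condition (11) in Case 2.

2. FLLR do not specify which quantile is meant when it is not unique. We use the largest. This matters only for the level of the aggregated test. Any other $(1-u)$ quantile is no larger than ours, is non-increasing in $u$ and satisfies (4), so all our bounds on the second kind error hold for it too.

3. For the level, the choice cannot be left free. With the smallest quantile, the inequality $p_K(t)<u$ in (3) becomes $p_K(t)\le u$. For a single kernel, the conditional size of $\Phi_\alpha$ would then be the least value of $p_K$ strictly above $\alpha$.

## References

Y. Baraud, S. Huet, and B. Laurent. Adaptive tests of linear hypotheses by model selection. *Ann. Statist.*, 31(1):225–251, 2003.

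A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20(2):335–402, 1970.

V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, New York, 1999.

M. Fromont, B. Laurent, M. Lerasle, and P. Reynaud-Bouret. Kernels based tests with non-asymptotic bootstrap approaches for two-sample problems. In *25th Annual Conference on Learning Theory*, JMLR W&CP 23, pages 23.1–23.22, 2012.

M. Fromont, B. Laurent, and P. Reynaud-Bouret. The two-sample problem for Poisson processes: adaptive tests with a nonasymptotic wild bootstrap approach. *Ann. Statist.*, 41(3):1431–1461, 2013.

I. Kim, S. Balakrishnan, and L. Wasserman. Minimax optimality of permutation tests. *Ann. Statist.*, 50(1):225–251, 2022.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18(82):1–9, 2013.

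A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj, and A. Gretton. MMD aggregated two-sample test. *J. Mach. Learn. Res.*, 24(194):1–81, 2023.

M. Skórski. A sharp Hanson–Wright inequality by diagonal tilting. arXiv:2612.51047, 2026.

P. H. Westfall and S. S. Young. *Resampling-Based Multiple Testing*. Wiley, New York, 1993.

I. Ziemann. An elementary proof of the Hanson–Wright inequality. arXiv:2509.00881, 2025.

## Appendix A. Proof of Proposition 1

Since $\mathbb E[N(N-1)\cdots(N-k+1)]=\lambda^k$, conditioning on $N$ in (1) gives, for every $\rho^{\otimes k}$-integrable $F$,
$$\mathbb E\sum_{i_1,\dots,i_k\text{ distinct}}F(X_{i_1},\dots,X_{i_k})=\int F\,d\rho^{\otimes k}.\tag{10}$$
For $x=(z,e)$ and $x'=(z',e')$, let $H(x,x')=ee'K(z,z')$. Then $T_K=\sum_{i\ne j}H(X_i,X_j)$, and
$$\int H^2\,d\rho^{\otimes2}=n^2C_K,\qquad \int H(x,x')\,d\rho(x')=ne\,(K\diamond f)(z)\quad\text{for $\rho$-almost every }x.$$
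As $\rho$ is finite and $H$ is square integrable, all the integrals below converge absolutely. Taking $F=H$ and $F=H^2$ in (10) gives the two expectations.

In the expansion of $T_K^2$, two ordered pairs of indices are disjoint, or share one index (in four ways), or share both (in two ways). By (10),
$$\mathbb E[T_K^2]=\Big(\int H\,d\rho^{\otimes2}\Big)^2+4\int\Big(\int H(x,x')\,d\rho(x')\Big)^2d\rho(x)+2\int H^2\,d\rho^{\otimes2}.$$
The three terms are $(\mathbb E[T_K])^2$, $4n^3\int(K\diamond f)^2s\,d\nu$ and $2n^2C_K$. ∎

## Appendix B. Proof of Lemma 2

We argue by induction on $N$. For $N\le1$, both sides equal $1$. For $N\ge2$, let $a'$ be the restriction of $a$ to indices less than $N$. For such indices, set
$$v_i=a_{iN},\qquad b_{ij}=a_{ij}+2v_iv_j\quad(i\ne j),\qquad \delta=2\sum_{i}v_i^2=|a|^2-|a'|^2.$$
Averaging over $\varepsilon_N$ and using $\cosh x\le e^{x^2/2}$, we get
$$\mathbb E[e^{Q_a}]=\mathbb E\Big[e^{Q_{a'}}\cosh\Big(2\sum_i v_i\varepsilon_i\Big)\Big]\le\mathbb E\Big[e^{Q_{a'}+2(\sum_i v_i\varepsilon_i)^2}\Big]=e^\delta\,\mathbb E[e^{Q_b}].$$
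The array $(2v_iv_j)_{i\ne j}$ has norm at most $\delta$, so $|b|\le|a'|+\delta$. Since $|a|+|a'|\le1/2$,
$$|b|+\delta\ \le\ |a'|+2\delta\ =\ |a'|+2\big(|a|+|a'|\big)\big(|a|-|a'|\big)\ \le\ |a|.$$
In particular $|b|\le1/4$, and the induction hypothesis gives $\mathbb E[e^{Q_a}]\le e^{\delta+|b|}\le e^{|a|}$. ∎

## Appendix C. Proof of Proposition 3

Fix $Z$ and write $q=q_{K,1-\alpha}$. If $\sigma_K=0$, then $q=0$. Otherwise, (3), Markov's inequality and Lemma 2 with $a_{ij}=K(Z_i,Z_j)/(4\sigma_K)$ give
$$\alpha\le p_K(q)\le\exp\Big(\frac14-\frac q{4\sigma_K}\Big).$$
In both cases, $q\le L_\alpha\sigma_K$.

Thus $T_K\le L_\alpha\sigma_K$ whenever the test accepts, and so
$$0\le\mathbb E[T_K]\,\mathbf 1\{\Phi_{K,\alpha}=0\}\le\big|T_K-\mathbb E[T_K]\big|+L_\alpha\sigma_K .$$
Taking $\mathbb L^2(\mathbb P)$ norms and using $\mathbb E[\sigma_K^2]=n^2C_K$ yields (6). ∎

## Appendix D. Proof of Theorem 4

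Let $g=K\diamond f$, which belongs to $\mathbb L^2$ by (7). After expanding $\|f-g\|_2^2$, condition (7) reads
$$\frac{2\,\mathbb E[T_K]}{n^2}=2\langle f,g\rangle\ \ge\ \|g\|_2^2+\frac{4\|s\|_\infty}{n\beta}+\frac{8\ln(2/\alpha)}{n\sqrt\beta}\sqrt{C_K}.$$
In particular $\mathbb E[T_K]>0$. Apply $x^2+y^2\ge2xy$ to the first two terms on the right, and multiply by $n^2\sqrt\beta/2$:
$$\sqrt\beta\,\mathbb E[T_K]\ \ge\ 2\sqrt{n^3\|s\|_\infty}\,\|g\|_2+4\ln(2/\alpha)\,n\sqrt{C_K}.$$
By Proposition 1,
$$\sqrt{\operatorname{Var}(T_K)}\le2\sqrt{n^3\|s\|_\infty}\,\|g\|_2+\sqrt2\,n\sqrt{C_K}.$$
Moreover $\sqrt2+L_\alpha\le4\ln(2/\alpha)$, because $1+\sqrt2\le4\ln2$. The right-hand side of (6) is therefore at most $\sqrt\beta\,\mathbb E[T_K]$, which gives $\mathbb P(\Phi_{K,\alpha}=0)\le\beta$. ∎

## Appendix E. Proof of Theorem 5

By (4) and a union bound, $G(\alpha)\le\sum_m\alpha e^{-w_m}\le\alpha$. Hence $u_\alpha\ge\alpha$.

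*First kind error.* By (3), $G(u)=\mathbb P(W<u\mid Z)$, where $W=\min_me^{w_m}p_{K_m}(T_{K_m}^\varepsilon)$ is a weighted version of the minimum $p$-value of Westfall and Young (1993). So $G$ is left-continuous and equals $1$ for large $u$. It follows that $u_\alpha$ is finite and $G(u_\alpha)\le\alpha$. The critical values depend only on $Z$, so under $(H_0)$, (5) gives $\mathbb P(\Phi_\alpha=1\mid Z)=G(u_\alpha)\le\alpha$. Taking expectations gives the level.

*Second kind error.* Since $u_\alpha\ge\alpha$, we have $\Phi_\alpha\ge\Phi_{K_m,\alpha e^{-w_m}}$ for every $m$. If $m$ attains the minimum in (8), then (7) holds for $K_m$ at level $\alpha e^{-w_m}$. Theorem 4 gives
$$\mathbb P(\Phi_\alpha=0)\le\mathbb P(\Phi_{K_m,\alpha e^{-w_m}}=0)\le\beta.$$
Finally, (9) implies (8), because $C_{K_m}\le V_{K_m}$ and $2\sqrt2\kappa=8$. ∎
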